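# On the Reach of Efficient Tests for Simultaneous Stabilization and Consensusability of Linear Interconnected Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient condition for stabilizability has *reach* $r$ if it succeeds whenever some gain achieves spectral radius at most $r$. We determine how much reach can be obtained efficiently for discrete-time single-input systems of order $n$ under a common static state feedback. The linear program (LP) of Turan, Xu, and Ferrari-Trecate for simultaneous stabilization has reach about $(\ln 2)/n$. For large $n$, another LP has reach $(\pi/2-\epsilon)/n$, and we prove that reach $(\pi/2+\epsilon)/n$ is NP-hard. Linear interconnected multi-agent systems (LIMASs) escape this barrier when their physical and communication Laplacians commute. Given rational eigenvalue pairs, every fixed reach $r<1$ is attainable in time $\exp(O(\log^3L))$, where $L$ is the input length. The exponent $\log^3L$ is optimal under the exponential time hypothesis. Finally, without commutation, it is NP-hard to distinguish finite-time consensusability from non-consensusability. This holds for every fixed non-commuting pair of three-node graphs with rational weights and rational physical eigenvalues.

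## I. Introduction

A multi-agent system is consensusable if some protocol from a prescribed class makes the disagreement among its agents vanish. For uncoupled single-input agents without stable modes, You and Xie [2] characterized this property through the agents' eigenvalues and the eigenratio of the communication graph. Turan, Xu, and Ferrari-Trecate [1] considered LIMASs, in which the agents also interact over a physical graph. When the two Laplacians commute, they reduced consensusability to the simultaneous stabilization of single-input systems, and gave a sufficient condition in the form of an LP. They noted that this LP grows more conservative with the system order, and left the removal of the commutation assumption open.

This raises the question of how much of that conservativity an efficient test can avoid. Simultaneous stabilization by static output feedback is NP-hard [3], [4], and so is static output-feedback pole placement [5]. Recently, NP-hardness of unconstrained static output-feedback stabilization of a single plant was established in [6]–[9]. The instances in [9] even tolerate gain perturbations of a fixed size. However, hardness of feasibility does not say how large a stability margin an efficient test must overlook, nor whether the structure of a LIMAS helps. We are not aware of earlier matching upper and lower bounds for either question.

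In this paper, we provide such bounds for single-input systems of order $n$.

First, we show that $\pi/(2n)$ is asymptotically the exact limit on the reach of polynomial-time tests for simultaneous stabilization, unless P = NP. Hence, the reach of the LP in [1] can be improved by the factor $\pi/(2\ln2)\approx2.27$, and by no more.

Second, we show that LIMASs with commuting Laplacians, given by rational eigenvalue pairs, are easier than general families. Reach $n^{-\epsilon}$ is attainable in time $L^{O(1/\epsilon^2)}$, and any fixed reach below one in time $L^{O(\log^2L)}$. Under the exponential time hypothesis (ETH), both exponents are optimal up to constant factors, even for a complete communication graph.

Third, we show that no such guarantee survives the loss of commutation. With three agents on two fixed paths, even reach zero is NP-hard.

Some ingredients are borrowed. Positive-real inner approximations of the stability region around a central polynomial appear in [10], and Theorem 1 is a quantitative version of that idea. Truncating the logarithm of a zero-free polynomial, as in Theorem 3, is the basis of Barvinok's method [11]. The decoding step in Theorem 2 follows the argument for functions of few variables in [12].

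Section II formulates the problem. Section III treats simultaneous stabilization, and Section IV treats LIMASs. Section V gives an example, and Section VI concludes.

### A. Notation

We write $\mathbf i=\sqrt{-1}$. For a power series $f$ in $w$, $[f]_j$ is the coefficient of $w^j$, and $\|f\|_1=\sum_j|[f]_j|$. This norm is submultiplicative. For a square matrix $F$, we set $\chi_F(w)=\det(I-wF)$. For a polynomial $\chi(w)=\prod_j(1-z_jw)$, we set $\rho(\chi)=\max_j|z_j|$, with $\rho(1)=0$. Thus $\rho(\chi_F)$ is the spectral radius $\rho(F)$. Input data are rational and written in binary, and $L$ is their total length.

### B. Preliminaries on polynomials and complexity

Let $\chi(0)=1$ and $\deg\chi\le n$. If $\rho(\chi)\le r$, then $|[\chi]_j|\le\binom njr^j$. Conversely, $\|\chi-1\|_1<1$ implies $\rho(\chi)<1$, and $\rho(\chi)\le\|\chi\|_1$ always holds. For a column $G$ and a row $K$, the matrix determinant lemma gives

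$$\chi_{F+GK}(w)=\chi_F(w)\Big(1-\sum_{j\ge1}w^jKF^{j-1}G\Big).\tag{1}$$

In particular, the coefficients of $\chi_{F+GK}$ are affine in $K$.

We use the following published results.

**F1 (Label Cover [13], [14]).** An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\sigma>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\sigma$ can.

**F2 (Sparsification [15]).** ETH states that 3-SAT has no algorithm subexponential in the number of variables. It implies that, for some $c_0>0$, 3-SAT cannot be decided in time $O(2^{c_0\nu})$, where $\nu$ is the number of variables plus twice the number of clauses.

**F3 (Sign enumeration [16]).** Consider $s$ rational polynomials of degree at most $k$ in $d$ variables. All sign vectors that they take on $\mathbb R^d$ can be listed in time $(2sk)^{O(d)}$ times a polynomial in the bit length of the coefficients.

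## II. Problem Formulation

We use the LIMAS model of [1]. There are $N$ agents with states in $\mathbb R^n$ and scalar inputs. Their closed loop is

$$x^+=(I_N\otimes A-\mathcal L_p\otimes A_p+\mathcal L_c\otimes BK)x,$$

where $K\in\mathbb R^{1\times n}$ is the common gain. The matrices $\mathcal L_p$ and $\mathcal L_c$ are the Laplacians of an undirected physical graph and a connected undirected communication graph. Let $\tilde{\mathcal L}_p$ and $\tilde{\mathcal L}_c$ be their restrictions to the zero-average subspace. The disagreement decays at the rate

$$\rho(K)=\rho\big(I_{N-1}\otimes A-\tilde{\mathcal L}_p\otimes A_p+\tilde{\mathcal L}_c\otimes BK\big).\tag{2}$$

The LIMAS is *consensusable* if $\rho(K)<1$ for some $K$. If $\rho(K)=0$, consensus is reached in finite time.

Let $\mu_1,\dots,\mu_{N-1}$ be the eigenvalues of $\tilde{\mathcal L}_p$, and let $A_l=A-\mu_lA_p$. We invoke the following assumptions of [1] only where stated.

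**Assumption 1.** $\mathcal L_p\mathcal L_c=\mathcal L_c\mathcal L_p$.

**Assumption 2.** Every pair $(A_l,B)$ is controllable.

Under Assumption 1, each $\mu_l$ is paired with an eigenvalue $\lambda_l$ of $\tilde{\mathcal L}_c$ through a common eigenbasis. With $B_l=\lambda_lB$ and $M=N-1$, (2) becomes

$$\rho(K)=\max_{1\le l\le M}\rho(A_l+B_lK).\tag{3}$$

As in [1, Corollary 1], the pairs $(\mu_l,\lambda_l)$ are then part of the input. We take them to be rational. For an arbitrary family of $M$ single-input systems $(A_l,B_l)$ of order $n$, we use (3) as the definition of $\rho(K)$. We abbreviate $\chi_l=\chi_{A_l+B_lK}$.

**Definition 1.** A *test with reach* $r\in[0,1)$ is a deterministic algorithm that accepts whenever $\rho(K)\le r$ for some real $K$, and rejects whenever $\rho(K)\ge1$ for all $K$. If $r$ depends on $n$, this is required only for large $n$. Reach $r$ is *NP-hard* if distinguishing these two cases is NP-hard.

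**Problem 1:** *Determine the computational cost of a given reach, for general families and for LIMASs.*

Our hard instances are easiest to build without controllability. The next lemma lets us restore it.

**Lemma 1.** *Let $\chi_1,\dots,\chi_M$ have constant term one and degree at most $d$ in $w$. Let their coefficients be densely written rational polynomials in $(K,\tau)$, of degree at most two in $K$. Put $\rho_\tau(K)=\max_l\rho(\chi_l)$. Suppose we are also given a rational number $\beta$ and a map $\phi(K,\tau)$ with rational coefficients, affine in $K$ and polynomial in $\tau$, such that:*

1. *$\phi(\cdot,0)$ is injective;*
2. *$\tau\in[0,1]$ and $\rho_\tau(K)\le1$ imply $\|\phi(K,\tau)\|_\infty\le\beta$.*

*Given a rational $\eta\in(0,1)$, one can compute in polynomial time a rational $\tau_1>0$ with the following property. If $0\le\tau\le\tau_1$ and $\min\{\rho_0(K),\rho_\tau(K)\}\le1$, then $|\rho_\tau(K)-\rho_0(K)|\le\eta$.*

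*Proof.* Compute a left inverse $Y$ of the linear part of $\phi(\cdot,0)$. For $\tau$ below a threshold of polynomial bit length, the product of $Y$ with the linear part of $\phi(\cdot,\tau)$ is within $1/2$ of the identity in the induced $\infty$-norm. Therefore, all gains under consideration lie in a computable box whose size has polynomial bit length.

On this box, each $\chi_l$ changes by at most $\beta'\tau$ in $\|\cdot\|_1$, where $\beta'$ is also computable and of polynomial bit length. Choose $\tau_1$ below the threshold and such that $\beta'\tau_1<(\eta/2)^d$.

Let $\chi$ and $\tilde\chi$ be the two versions of $\chi_l$, with $\rho(\chi)\le\varrho\le1$. On the circle $|z|=\varrho+\eta$,

$$|z^d\chi(1/z)|\ge\eta^d>|z^d\chi(1/z)-z^d\tilde\chi(1/z)|.$$

Rouché's theorem gives $\rho(\tilde\chi)<\varrho+\eta$. Apply this with $\varrho=\min\{\rho_0(K),\rho_\tau(K)\}$. ∎

If the $\chi_l$ are affine in $K$, we take $\phi$ to be the list of their coefficients and $\beta=2^d$. Only injectivity then needs checking.

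Lemma 1 is always used as follows. Suppose an unperturbed instance either achieves rate $r$ or has $\rho_0(K)\ge1$ for all $K$. We perturb it, and then divide the system matrices by $1-\eta$. In the first case the new instance achieves the rate

$$(r+\eta)/(1-\eta),\tag{4}$$

and in the second case it is not stabilizable.

For a LIMAS with $B=e_1$, the perturbation is $A\mapsto A+\tau E$, where $E$ is the lower shift matrix. The controllability determinant of $(A_l+\tau E,B)$ is a monic polynomial in $\tau$ of degree $n(n-1)/2$. Hence, one of the values $\tau_1/j$, $1\le j\le Nn^2$, enforces Assumption 2.

## III. The Limit of Simultaneous Stabilization Tests

The LP of [1, Lemma 1 and Theorem 1] is based on the condition

$$\|\chi_l-1\|_1<1,\qquad l=1,\dots,M.\tag{5}$$

Since $\rho(K)\le r$ gives $\|\chi_l-1\|_1\le(1+r)^n-1$, this condition has every reach below $2^{1/n}-1\sim(\ln2)/n$.

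It has no reach above that value. Indeed, take two companion systems with $\chi_1=(1+rw)^n+\sum_jK_jw^j$ and $\chi_2=1+\tau^{-1}\sum_jK_jw^j$. The gain $K=0$ achieves rate $r$. However, (5) is infeasible if $0<\tau<(1+r)^n-2$.

We first improve the constant $\ln 2$. Let $T_j$ be the Chebyshev polynomials.

**Theorem 1** [Improved Linear Program]. *Let $n\ge2$ and let $\epsilon\in(0,1)$ be rational. Let $\mathcal X\subset[-1,1]$ be a rational grid of $O(1/\epsilon)$ points that comes within $\epsilon/1600$ of every point of $[-1,1]$. Consider the following LP in $K$:*

$$|[\chi_l]_j|\le\frac{2^j}{j!},\qquad 1+\sum_{j=1}^n[\chi_l]_jT_j(x)\ge\frac{\epsilon}{35}\qquad\text{for all }l,\ j,\ x\in\mathcal X.\tag{6}$$

*Every solution satisfies $\rho(K)<1$. The LP is a test with reach $\sin\big((\pi/2-\epsilon)/n\big)$.*

*Proof.* On $[-1,1]$ we have $|T_j'|\le j^2$, and $\sum_jj^22^j/j!=6e^2<45$. Since $45/1600<1/35$, (6) implies $\operatorname{Re}\chi_l>0$ on the unit circle. By harmonicity, the same holds on the closed disk. Thus $\rho(K)<1$.

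Conversely, let $\rho(K)\le r=\sin((\pi/2-\epsilon)/n)$. Since $nr\le2$, the coefficient bounds hold. On the unit circle,

$$|\arg\chi_l|\le n\arcsin r=\pi/2-\epsilon,\qquad|\chi_l|\ge\Big(1-\frac\pi{2n}\Big)^n\ge\Big(1-\frac\pi4\Big)^2.$$

Therefore, $\operatorname{Re}\chi_l\ge(1-\pi/4)^2\sin\epsilon\ge\epsilon/35$. ∎

The constant $\pi/2$ is a limit for all polynomial-time algorithms, whether or not they rely on convex programming.

**Theorem 2** [Sharp Threshold for Simultaneous Stabilization]. *For every fixed $\epsilon>0$, reach $(\pi/2+\epsilon)/n$ is NP-hard for families of controllable single-input systems of order $n$.*

*Proof.* We may assume $\epsilon<1$. Fix rationals $\kappa\in(\pi/2+\epsilon/2,\pi/2+\epsilon)$ and $0<\delta\le\frac12\tanh(\epsilon/4)$. Put $r=\kappa/n$ and

$$\psi_t(w)=t(1+rw)^n+(1-t)(1-rw)^n,\qquad t\in\mathbb R.$$

Then $\rho(\psi_0)=\rho(\psi_1)=r$. We claim that, for large $n$,

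$$\rho(\psi_t)<1\quad\Longrightarrow\quad|t-\tfrac12|>\delta\ \text{ and }\ |t|<2.\tag{7}$$

If $e^\xi=(t-1)/t$, then $w=r^{-1}\tanh(\xi/2n)$ is a root of $\psi_t$. For $|t-\frac12|\le\delta$, take $\xi=\ln\frac{1-t}t+\mathbf i\pi$. For $|t|\ge2$, take $\xi=\ln(1-1/t)$. In both cases $|\xi|\le\pi+\epsilon/2$. Since $|\tanh z|\le\tan|z|$ for $|z|<\pi/2$,

$$|w|\le\frac n\kappa\tan\frac{\pi+\epsilon/2}{2n}\ \longrightarrow\ \frac{\pi/2+\epsilon/4}\kappa<1.$$

This proves (7).

Take a Label Cover instance from F1 with $\sigma=\delta^2/4$. The gain has one entry $K_{v,a}$ for each vertex $v$ and label $a$. Adding isolated vertices makes $n$ as large as needed. Write $K_v(S)=\sum_{a\in S}K_{v,a}$. For all vertices $v$, edges $e=(u,v)$, and sets $S\subseteq\Sigma$, form the polynomials

$$\psi_{K_v(S)},\qquad1+\frac{K_v(\Sigma)-1}\delta\,w,\qquad1+\frac{K_v(S)-K_u(\pi_e^{-1}(S))}\delta\,w.\tag{8}$$

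There are polynomially many, and all are affine in $K$. If a labeling satisfies every edge, its indicator vector gives $\rho\le r$ for all of them.

Conversely, suppose that all polynomials in (8) have $\rho<1$. Define $f_v(S)=1$ if $K_v(S)>1/2$, and $f_v(S)=0$ otherwise. By (7) and the two degree-one families in (8),

$$f_v(\emptyset)=0,\qquad f_v(\Sigma)=1,\qquad f_v(S)=f_u(\pi_e^{-1}(S)).$$

Let $I_v\ne\emptyset$ be the set of labels on which $f_v$ depends. By (7), each $a\in I_v$ has $|K_{v,a}|>2\delta$. Applying (7) to the sets of positive and negative entries gives $\sum_a|K_{v,a}|<4$. Hence, $|I_v|<2/\delta$.

If $a'\in I_v$, the last identity shows that $f_u$ depends on some label in $\pi_e^{-1}(a')$. Choose the label of every vertex $v$ independently and uniformly from $I_v$. Each edge is then satisfied with probability greater than $\delta^2/4$, so some labeling satisfies more than a fraction $\sigma$ of the edges.

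It remains to realize (8) by controllable systems. Write the nonconstant coefficients of the $l$th polynomial as the row $c_l+KW_l$. Singleton sets $S$ show that the combined map is injective. Replace $W_l$ by $\tilde W_l=W_l+\tau I$, where $\tau$ is given by Lemma 1 with $\eta=n^{-2}$. One of the values $\tau_1/j$, $j\le Mn+1$, makes all $\tilde W_l$ invertible. The pair

$$A_l=\tilde W_l(E-e_1c_l)\tilde W_l^{-1},\qquad B_l=-\tilde W_le_1$$

is controllable, and $\chi_l$ has the coefficients $c_l+K\tilde W_l$. Finally, (4) is at most $(\pi/2+\epsilon)/n$ for large $n$. ∎

**Remark 1.** Theorem 2 says that NP-hardness persists under a very large margin. It is hard to recognize a stabilizable family even when one gain would place all closed-loop poles within distance $1.58/n$ of the origin.

## IV. Tests for Consensusability of LIMASs

The families that arise from LIMASs are special, since their input vectors are parallel and their state matrices lie on a line. Table I shows the effect of this structure.

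**Table I: Cost of a given reach**

| Setting | Reach | Cost | Result |
|---|---|---|---|
| General families | $(\pi/2-\epsilon)/n$ | One LP | Theorem 1 |
| General families | $(\pi/2+\epsilon)/n$ | NP-hard | Theorem 2 |
| LIMAS, Assumption 1 | $n^{-\epsilon}$, small fixed $\epsilon$ | $L^{\Theta(1/\epsilon^2)}$ under ETH | Theorems 3, 4 |
| LIMAS, Assumption 1 | Fixed $r\in(0,1)$ | $L^{\Theta(\log^2L)}$ under ETH | Theorems 3, 4 |
| LIMAS, three agents, non-commuting | $0$ | NP-hard | Theorem 5 |

### A. Commuting Laplacians

#### 1) A quasi-polynomial test

We apply condition (5) after multiplying each $\chi_l$ by a suitable polynomial. For a LIMAS, a short list of multipliers suffices.

**Theorem 3** [Numerical Consensusability Test]. *Suppose that Assumption 1 holds and that the rational pairs $(\mu_l,\lambda_l)$ are given. For each integer $k\ge1$, there is an algorithm running in time $(2nNk)^{O(k^2)}L^{O(1)}$ that has reach $r$ whenever*

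$$8nr^k\le1-r.\tag{9}$$

*Whenever it accepts, it returns a gain with $\rho(K)<1$.*

*Proof.* Define the vectors $b_{j,a}$ by

$$(A-\mu A_p)^{j-1}B=\sum_{a=0}^{j-1}\mu^ab_{j,a}.$$

Collect the numbers $Kb_{j,a}$, $0\le a<j\le k$, in a vector $y\in\mathbb R^d$, where $d=k(k+1)/2$. By (1), the coefficients $[\chi_l]_1,\dots,[\chi_l]_k$ of all modes are affine functions of this one vector. By Newton's identities, the power sums

$$s_{l,j}=\operatorname{tr}(A_l+B_lK)^j,\qquad j\le k,$$

are explicit polynomials in $y$ of degree at most $k$.

Apply F3 to the polynomials $s_{l,j}(y)-m/(8k)$, for all $l$, all $j\le k$, and all integers $|m|\le8kn$. This lists, within the stated time, every array

$$\hat s_{l,j}=\lfloor8k\,s_{l,j}(y)\rfloor/(8k)$$

that arises from a point $y$ with all $|s_{l,j}(y)|\le n$. For each listed array, put

$$G_l(w)=\sum_{j=1}^k\frac{\hat s_{l,j}}jw^j,\qquad g_l=\sum_{m=0}^{6nk}\frac{G_l^m}{m!},$$

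and solve

$$\|g_l\chi_l-1\|_1\le\tfrac12,\qquad l=1,\dots,N-1.\tag{10}$$

With one auxiliary variable per coefficient, (10) is an LP in $K$ of size polynomial in $L$ and $k$. The algorithm accepts if one of these LPs is feasible. A solution makes every $\chi_l$ zero-free on the closed unit disk, so $\rho(K)<1$.

Now suppose that $\rho(K)\le r$. Then $|s_{l,j}|\le nr^j$ for all $j$, so the array of this $K$ is on the list. Since $\log\chi_l=-\sum_{j\ge1}s_{l,j}w^j/j$, (9) gives

$$\|\log\chi_l+G_l\|_1\le\frac18+\sum_{j>k}nr^j\le\frac14.$$

Moreover, $\|G_l\|_1\le nk$ implies $\|g_l-e^{G_l}\|_1\le\sum_{m>6nk}(e/6)^m\le2^{-6nk}$. Using $\|\chi_l\|_1\le2^n$, we obtain

$$\|g_l\chi_l-1\|_1\le e^{1/4}-1+2^{n-6nk}<\tfrac12.$$

Thus $K$ solves (10). ∎

For a fixed $r\in(0,1)$, (9) holds with $k=O(\log n)$, and the running time is $L^{O(\log^2L)}$. More precisely, for $r\le1/2$ it is $L^{O(1+(\log L/\log(1/r))^2)}$, with an absolute constant in the exponent. For $r=n^{-\epsilon}\le1/2$ and $\epsilon\le1$, the choice $k=\lceil5/\epsilon\rceil$ gives the time $L^{O(1/\epsilon^2)}$.

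#### 2) A matching lower bound

The test above guesses about $k^2$ numbers with $O(\log L)$ bits each. We now show that a LIMAS can force a search of this size.

Let $k\ge1$, let $R\ge4$ be a power of two, and set

$$Q=R^k,\qquad M=3k,\qquad h=Q^{-54},\qquad T=Q^{80},\qquad D=7kT.$$

In this part, $Q$ is sufficiently large and all implied constants are absolute. Note that $k\le\log_2Q$. Let $\zeta=e^{2\pi\mathbf i/Q}$. For $1\le a\le k$ and $0\le m\le Q$, define

$$\omega_a=\frac14+\frac a{8k},\qquad w_{a,m}=\mathbf i(\omega_a+mh),\qquad\varphi_{a,m}(\chi)=2^{-Q}\sum_{j>M}[\chi]_jw_{a,m}^j.$$

All these points satisfy $|w_{a,m}|\le1/2$. The next lemma shows that one stable polynomial can store $k$ digits in base $Q$, and that the linear functionals $\varphi_{a,m}$ can read them.

**Lemma 2.** *The following hold.*

1. *For every $x\in\{0,\dots,Q-1\}^k$, there is a real polynomial $\chi$ of degree at most $D$ such that $w^{M+1}$ divides $\chi-1$, $\rho(\chi)\le1/R$, and $\varphi_{a,m}(\chi)=\zeta^{x_am}+O(Q^{-26})$ for all $a,m$.*
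2. *Let $\chi(0)=1$, $\deg\chi\le D$, and $\rho(\chi)<1$. Suppose that $\varphi_{a,0}(\chi)$ and $\varphi_{a,Q}(\chi)$ both equal $1+O(Q^{-4})$. Then there is an $x_a\in\{0,\dots,Q-1\}$ such that $\varphi_{a,m}(\chi)=\zeta^{x_am}+O(Q^{-4})$ for all $m$.*

*Proof.* 1) Let $Z=\{\pm\mathbf i\omega_a\}$. For $z\in Z$, put

$$H_z(w)=\Big(\frac wz\Big)^{M+1}\prod_{z'\in Z\setminus\{z\}}\Big(\frac{w-z'}{z-z'}\Big)^2.$$

For $z=\pm\mathbf i\omega_a$, we have

$$\prod_{z'\ne z}|z-z'|\ge2^{-k}\,\frac{(a-1)!\,(k-a)!}{(8k)^{k-1}}\ge(32e)^{-k}.$$

Therefore, on $|w|\le R$,

$$|H_z(w)|\le(4R)^{4k}(2R)^{4k}(32e)^{2k}\le Q^{24}.$$

Cauchy's estimate also gives $|H_z'(z)|\le Q^{24}$. Let $v_z=2\pi x_a/(Qh)$ for $z=\pm\mathbf i\omega_a$, and define

$$X(w)=\sum_{z\in Z}H_z(w)\Big(Q\ln2+\big(v_z-H_z'(z)Q\ln2\big)(w-z)\Big).$$

This polynomial is real by conjugate symmetry, has degree at most $7k$, and is divisible by $w^{M+1}$. It satisfies $X(z)=Q\ln2$ and $X'(z)=v_z$ on $Z$. On $|w|\le R$,

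$$|X(w)|\le32kQ^{25}/h<Q^{26}/h=T.$$

By Cauchy's estimate, $|X''|\le Q^{26}/h$ on $|w|\le1/2$. Taylor's formula now gives

$$X(w_{a,m})=Q\ln2+2\pi\mathbf i\,x_am/Q+O(Q^{-26}).$$

Take $\chi=(1+X/T)^T$. It has degree at most $D$ and no zero in $|w|\le R$. Since $X(w_{a,m})=O(Q)$,

$$\chi(w_{a,m})=\exp\big(X(w_{a,m})+O(Q^2/T)\big).$$

The claim follows from $\varphi_{a,m}(\chi)=2^{-Q}(\chi(w_{a,m})-1)$.

2) At each $w_{a,m}$, the terms of $\chi$ of degree at most $M$ contribute at most $(M+1)D^M=2^{O(\log^2Q)}$ in modulus. Hence,

$$\varphi_{a,m}(\chi)=2^{-Q}\chi(w_{a,m})+O(Q^{-4}).$$

Write $\chi=\prod_j(1-z_jw)$ with $|z_j|<1$. Using principal logarithms, set

$$\ell(\omega)=\sum_j\log(1-\mathbf i\omega z_j)-Q\ln2.$$

Then $|\ell''|\le4D$ on $[0,1/2]$. By hypothesis, there are integers $m_0,m_1$ such that

$$\ell(\omega_a)=2\pi\mathbf i\,m_0+O(Q^{-4}),\qquad\ell(\omega_a+Qh)=2\pi\mathbf i\,m_1+O(Q^{-4}).$$

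Linear interpolation between these two points has error at most $D(Qh)^2/2=O(kQ^{-26})$. Consequently,

$$\ell(\omega_a+mh)=2\pi\mathbf i\,m_0+2\pi\mathbf i\,(m_1-m_0)m/Q+O(Q^{-4}).$$

Exponentiate, and take $x_a\equiv m_1-m_0\pmod Q$. ∎

**Lemma 3.** *Consider a 3-SAT formula whose number of variables plus twice its number of clauses is at most $\nu=k^2\log_2Q$. In time $Q^{O(1)}$, one can construct a LIMAS with $N=3k+1$ agents and order $n\ge Q$ such that:*

1. *the communication graph is complete, the physical graph is connected, all weights equal one, all Laplacian eigenvalues are integers, and Assumptions 1 and 2 hold;*
2. *if the formula is satisfiable, some gain has $\rho(K)\le2/R$;*
3. *otherwise, the LIMAS is not consensusable.*

*Proof.* *Step 1: equations in $k^2$ digits.* Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equation $\ell_1+\ell_2+\ell_3-s-s'-1=0$, where $s,s'$ are new Boolean variables. Pad the system to $\nu$ variables and $\nu$ equations, and put $b=\log_2Q$.

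Group the variables into $k^2$ blocks of $b$ bits. View these blocks as digits $x_{i,a}\in\{0,\dots,Q-1\}$, where $1\le i,a\le k$. Also group the equations into $k^2$ blocks, and add those in each block with the weights $1,4,\dots,4^{b-1}$. Each left-hand side is an integer in $[-3,2]$, so a weighted sum vanishes only if all its terms do. The formula is therefore satisfiable if and only if the system

$$\sum_{i,a}\Phi_{\beta,i,a}(x_{i,a})=0,\qquad\beta=1,\dots,k^2,\tag{11}$$

has a solution. Here the $\Phi_{\beta,i,a}$ are explicit integer tables with $|\Phi_{\beta,i,a}|\le Q^2$.

*Step 2: affine residuals.* Choose Gaussian rationals $\hat\zeta_j$ within $Q^{-26}$ of $\zeta^{-j}$, and put

$$\Pi_{a,x}(\chi)=\operatorname{Re}\frac1Q\sum_{m=0}^{Q-1}\hat\zeta_{xm}\,\varphi_{a,m}(\chi).$$

Suppose $\varphi_{a,m}(\chi)=\zeta^{x_am}+O(\sigma)$ for all $m$, where $Q^{-26}\le\sigma\le1$. By Fourier inversion, $\Pi_{a,x}(\chi)$ is then within $O(\sigma)$ of the indicator of $x=x_a$.

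For real polynomials $\chi_1,\dots,\chi_k$ of degree at most $D$, define $5k^2$ residuals. The first $4k^2$ are the real and imaginary parts of $\varphi_{a,0}(\chi_i)-1$ and $\varphi_{a,Q}(\chi_i)-1$. The remaining $k^2$ are

$$\sum_{i,a}\sum_{x=0}^{Q-1}\Phi_{\beta,i,a}(x)\,\Pi_{a,x}(\chi_i).$$

Index the residuals as $\Psi_{q,t}$, with $1\le q\le k$ and $1\le t\le5k$. Each is a rational affine function of the coefficients $c_{i,j}=[\chi_i]_j$, $M<j\le D$. Lemma 2 has two consequences.

- **(Y)** If (11) has a solution, the polynomials from Lemma 2(1) make every residual $O(k^2Q^{-23})$.
- **(N)** If all $\rho(\chi_i)<1$ and every residual is $O(Q^{-4})$, then (11) has a solution. Indeed, for the digits from Lemma 2(2), each left-hand side of (11) is an integer of size $O(k^2/Q)<1$.

*Step 3: the graphs.* Start from a single node or a single edge, according to the parity of $N$. Repeatedly add an isolated node and then a node adjacent to all others. By the Laplacian join formula [17], a step that produces $N'$ nodes increases the old nonzero eigenvalues by one and adds the eigenvalues $1$ and $N'$. The resulting physical graph is connected and has distinct integer nonzero eigenvalues $\mu_1,\dots,\mu_M$. The complete communication graph has $\tilde{\mathcal L}_c=NI$, so Assumption 1 holds.

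We call $1,\dots,k$ the *storage modes*. For $1\le q\le k$, we call $k+q$ a *check mode* and $2k+q$ its *guard mode*.

*Step 4: the agent.* We specify $A-\mu A_p$ through update equations that are affine in $\mu$. The *response* of a state in mode $l$ is its transfer function from the input $u$ at $\mu=\mu_l$, where $w$ denotes a unit delay. There are three groups of states.

The first group consists of $s_{j,a}$, $0\le a<j\le M$, with

$$s_{1,0}^+=u,\qquad s_{j+1,0}^+=s_{j,0},\qquad s_{j+1,a}^+=\mu\,s_{j,a-1}\quad(1\le a\le j).$$

We list $s_{1,0}$ first, so that $B=e_1$. The response of $s_{j,a}$ is $\mu^aw^j$. By Lagrange interpolation, for each $l$ there is a fixed combination $\sigma_l$ of $s_{M,0},\dots,s_{M,M-1}$ whose response is $w^M$ in mode $l$ and zero in all other modes.

Let $J=M+5k+1\le9k$. The second group consists of $y_{q,j}$, $M<j\le J$, with

$$y_{q,M+1}^+=\sigma_{k+q}+\sigma_{2k+q},\qquad y_{q,j+1}^+=y_{q,j}.$$

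The response of $y_{q,j}$ is $w^j$ in modes $k+q$ and $2k+q$, and zero otherwise. For a polynomial $e$ in the span of $w^{M+1},\dots,w^J$, define

$$\langle e\rangle_q=\frac{\mu-\mu_{2k+q}}{\mu_{k+q}-\mu_{2k+q}}\sum_j[e]_j\,y_{q,j}.$$

This expression is affine in $\mu$. Its response is $e$ in mode $k+q$ and zero in every other mode.

To define the third group, expand

$$Q^{13}\sum_{t=1}^{5k}\Psi_{q,t}\,w^{M+1+t}=e_{q,0}(w)+\sum_{i,j}c_{i,j}\,e_{q,i,j}(w).$$

All the polynomials $e$ on the right lie in the span of $w^{M+2},\dots,w^J$. Set $e_{q,i,M}=0$ and $z_{i,M}=\sigma_i$. The third group consists of $z_{i,j}$, $1\le i\le k$, $M<j\le D$, with

$$z_{i,j}^+=z_{i,j-1}+\sum_q\big\langle w^{-1}e_{q,i,j}-e_{q,i,j-1}\big\rangle_q.$$

By induction on $j$, the response of $z_{i,j}$ is $w^j$ in mode $i$, is $e_{q,i,j}$ in mode $k+q$, and is zero otherwise.

These equations have no cycles, so they define a nilpotent matrix for every $\mu$. We complete $A-\mu A_p$ by adding $-\sum_q\langle e_{q,0}\rangle_q$ to the update of $s_{1,0}$. This term is a feedback through $B$.

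Denote the entries of $-NK$ on the three groups by $\kappa_{j,a}$, $d_{q,j}$, and $c_{i,j}$, and let $P_l=1+\sum_{j,a}\kappa_{j,a}\mu_l^aw^j$. Applying (1) to the nilpotent matrix gives

$$\begin{aligned}\chi_i&=P_i+\sum_{j=M+1}^Dc_{i,j}w^j,\\ \chi_{2k+q}&=P_{2k+q}+\sum_{j=M+1}^Jd_{q,j}w^j,\\ \chi_{k+q}&=P_{k+q}+\sum_{j=M+1}^Jd_{q,j}w^j+Q^{13}\sum_{t=1}^{5k}\Psi_{q,t}\,w^{M+1+t}.\end{aligned}\tag{12}$$

*Step 5: correctness.* Suppose that (11) has a solution. Take $\kappa_{j,a}=d_{q,j}=0$, and choose $c_{i,j}$ as in (Y). The storage modes have rate at most $1/R$, and the guard polynomials equal one. On $|w|\le R$,

$$|\chi_{k+q}(w)-1|\le5k\,Q^{13}R^{9k}\,O(k^2Q^{-23})=O(k^3/Q)<1.$$

Thus $\rho(K)\le1/R$.

Conversely, suppose that $\rho(K)<1$. The check and guard polynomials have degree at most $J$, so their coefficients are bounded by $2^J\le Q^9$. Subtracting their coefficients of $w^{M+1+t}$ in (12) gives $|\Psi_{q,t}|\le2Q^{-4}$. By (N), the formula is satisfiable.

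Finally, the polynomials (12) determine $K$. The entries $c_{i,j}$ and $d_{q,j}$ appear directly, and the $\kappa_{j,a}$ are recovered by interpolation at the distinct $\mu_l$. Lemma 1 with $\eta=1/(4R)$ therefore enforces Assumption 2, and (4) is at most $2/R$. The order, the bit lengths, and the construction time are all $Q^{O(1)}$. ∎

**Theorem 4** [Optimality of the Test]. *Assume ETH. There are absolute constants $c_*,\epsilon_0>0$ such that the following hold for LIMASs satisfying Assumptions 1 and 2.*

1. *For each fixed $r\in(0,1/2]$, no test with reach $r$ runs in time $O\big(L^{c_*(\log L/\log(1/r))^2}\big)$.*
2. *For each fixed $\epsilon\in(0,\epsilon_0)$, no test with reach $n^{-\epsilon}$ runs in time $O\big(L^{c_*/\epsilon^2}\big)$.*

*Both statements hold even for a complete communication graph, unit weights on both graphs, and $N=O(\log n)$.*

*Proof.* Let $C$ be an absolute constant such that $n$, $L$, and the construction time in Lemma 3 are at most $Q^C$. Recall that $\nu=k^3\log_2R$.

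1) Let $R$ be the least power of two with $2/R\le r$. Then $R\ge4$ and $\log R\le3\log(1/r)$. Given a large formula, take the least admissible $k$. Then $\nu$ exceeds the size of the formula by a factor of at most $8$.

The construction takes time $2^{C\nu/k^2}=2^{o(\nu)}$, and the test takes time $O(2^{9c_*C^3\nu})$. For a small enough $c_*$, this contradicts F2.

2) Fix $k=\lfloor1/(2C\epsilon)\rfloor$. Given a large formula, take the least admissible $R$. Then $\nu$ exceeds the size of the formula by a factor of at most $2$. Moreover,

$$2/R\le Q^{-1/(2k)}\le n^{-1/(2Ck)}\le n^{-\epsilon},$$

so the test decides satisfiability. Since $1/\epsilon\le4Ck$, the total time is $O(2^{C\nu/k^2}+2^{16c_*C^3\nu})$. For small enough $\epsilon_0$ and $c_*$, this again contradicts F2. ∎

A test with reach above $1/2$ also has reach $1/2$. Hence, under ETH, every fixed reach in $(0,1)$ costs $L^{\Theta(\log^2L)}$.

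### B. Non-commuting Laplacians

Without Assumption 1, the closed-loop characteristic polynomial need not be affine in $K$. For three agents, it contains a product of two adjustable polynomials. Choosing the gain then amounts to choosing a factorization.

**Theorem 5** [Hardness Without Commutation]. *Fix any two Laplacians $\mathcal L_p,\mathcal L_c$ on three nodes with rational weights. Suppose that the communication graph is connected, that $\mathcal L_p$ has rational eigenvalues, and that $\mathcal L_p\mathcal L_c\ne\mathcal L_c\mathcal L_p$. Then reach $0$ is NP-hard for the input $(A,A_p,B)$. If the input must also satisfy Assumption 2, reach $2^{-n}$ is NP-hard.*

*Proof.* Choose an orthonormal basis in which $\tilde{\mathcal L}_p=\operatorname{diag}(\mu_1,\mu_2)$, and write $\tilde{\mathcal L}_c=[l_{ij}]$. Non-commutation gives $\mu_1\ne\mu_2$ and $l_{12}\ne0$. The numbers $l_{11}$, $l_{22}$, and $l_{12}^2$ are rational, because $\mathcal L_p$ has rational eigenvectors. Put

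$$\Delta=\det\tilde{\mathcal L}_c>0,\qquad\kappa=\frac{l_{12}^2}\Delta>0,\qquad\alpha=\frac{l_{11}}{l_{11}+l_{22}},\qquad\gamma=1+\frac{1-\alpha}\kappa>1.$$

Let $p_i=\chi_{A_i}$ and $q_i=\chi_{A_i+BK}-p_i$. By the determinant lemma, the matrix in (2) has the polynomial

$$\chi=p_1p_2+l_{11}q_1p_2+l_{22}p_1q_2+\Delta q_1q_2=(1+\kappa)fg-\kappa p_1p_2,\tag{13}$$

where $f=p_1+(\Delta/l_{22})q_1$ and $g=p_2+(\Delta/l_{11})q_2$.

We reduce from the NP-hard Subset Sum problem [18]. Given positive integers $a_1,\dots,a_{m-1}$ and $t$, it asks whether some subset of the $a_j$ sums to $t$. Define

$$a_m=\frac t\gamma-\sum_{j<m}a_j,\qquad F(w)=\prod_{j=1}^m(1+Wa_jw),$$

where $W$ is a large integer chosen below.

The agent has the $n=2m-1$ states $s,y_2,\dots,y_m,z_2,\dots,z_m$, and $B=e_1$. The matrix $A_1$ is the companion matrix of $p_1=F+(F-1)/\kappa$ along the chain $s,y_2,\dots,y_m$, with its coefficients in the first row. It is zero elsewhere. The matrix $A_2$ is the pure shift along $s,z_2,\dots,z_m$, so $p_2=1$. Since $\mu_1\ne\mu_2$, these choices determine $A$ and $A_p$. We have

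$$q_1=-K_sw-\sum_{j=2}^mK_{y_j}w^j,\qquad q_2=-K_sw-\sum_{j=2}^mK_{z_j}w^j.$$

Thus $K\mapsto(f,g)$ is injective. Its image consists of all pairs of real polynomials of degree at most $m$, with constant terms one, that satisfy

$$[f]_1=\alpha[fg]_1+(1-\alpha)[p_1]_1.\tag{14}$$

Equation (13) becomes

$$\chi=1+(1+\kappa)(fg-F).\tag{15}$$

Since $[F]_1=Wt/\gamma$, we can use (15) to rewrite (14) as

$$[f]_1=Wt+\frac\alpha{1+\kappa}[\chi]_1.\tag{16}$$

Suppose that a set $S\subseteq\{1,\dots,m-1\}$ has sum $t$. Take $f=\prod_{j\in S}(1+Wa_jw)$ and $g=F/f$. Then $\chi=1$ and (16) holds. Hence, some gain has $\rho(K)=0$.

For the converse, let $\delta=(1-1/\gamma)/2$ and $\bar a=\max_j|a_j|$. Choose a rational $\delta_1\in(0,\delta/(2m)]$ smaller than half the distance between any two distinct elements of $\{0,a_1,\dots,a_m\}$. Take

$$W>\big(2(\bar a+1)/\delta_1\big)^{2m}.$$

Both $\delta_1$ and $W$ can be chosen with polynomial bit length.

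Suppose that $\rho(K)<1$. Since $\deg\chi\le2m$, we have $\|\chi-1\|_1\le4^m$ and $|[\chi]_1|\le2m$. Consider the monic polynomials

$$U(y)=y^{2m}(fg)\Big(\frac1{Wy}\Big),\qquad U_0(y)=y^m\prod_{j=1}^m(y+a_j).$$

By (15), $\|U-U_0\|_1\le4^m/W$. On the circle of radius $\delta_1$ around any root of $U_0$,

$$|U-U_0|\le4^m(\bar a+1)^{2m}/W<\delta_1^{2m}\le|U_0|.$$

By Rouché's theorem, the roots of $U$ can be matched with those of $U_0$, counting multiplicities, within distance $\delta_1$.

The monic factor $y^mf(1/(Wy))$ of $U$ has root sum $-[f]_1/W$. Therefore, $[f]_1/W$ lies within $m\delta_1\le\delta/2$ of a subset sum of $a_1,\dots,a_m$. By (16), it also lies within $2m/W\le\delta/2$ of $t$. So some subset sum is within $\delta$ of $t$.

A subset containing $a_m$ has sum at most $t/\gamma\le t-2\delta$. The subset must therefore omit $a_m$. Its sum is then an integer, and equals $t$ because $\delta<1/2$. This proves the first claim.

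For the second claim, perturb $A$ to $A+\tau E$, and let $\phi$ list the coefficients of the resulting $f$ and $g$. Identity (13) remains valid. If $\rho_\tau(K)\le1$, it gives

$$\|fg\|_1\le4^n+\|p_1p_2\|_1\le\beta_0,$$

where $\beta_0$ is computable, has polynomial bit length, and is uniform over $\tau\in[0,1]$. Hence $\rho(f),\rho(g)\le\beta_0$, and so $\|f\|_1,\|g\|_1\le(1+\beta_0)^n$. Lemma 1 applies with $\eta=2^{-n-1}$, and (4) is at most $2^{-n}$. ∎

**Remark 2.** The reduction in Theorem 5 uses exponentially large entries. We do not claim strong NP-hardness.

### C. Discussion of the results

Theorems 2 and 3 show that treating a LIMAS as a general simultaneous stabilization problem discards useful structure. The first $k$ closed-loop coefficients of all modes depend on only $k(k+1)/2$ linear functions of the gain, however many agents there are. As a result, no fixed positive reach is NP-hard under Assumption 1, unless every problem in NP has a quasi-polynomial algorithm.

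Theorem 4 shows that this structure does not give polynomial time for a fixed reach, assuming ETH. Its instances have the densest possible communication graph. So, although [1] finds dense communication favorable for consensusability, it does not make the property easy to certify.

Theorem 5 addresses the question left open in [1]. Unless P = NP, no polynomial-time test without Assumption 1 can keep even the reach that (5) has with it. The size of the commutator is irrelevant here. Take the physical path $1$–$2$–$3$ with unit weights, and a communication triangle with weight $1-\theta$ on the edge $\{2,3\}$ and unit weights elsewhere. Theorem 3 applies at $\theta=0$, while Theorem 5 applies for every rational $\theta\in(0,1]$.

## V. An Illustrative Example

We illustrate Theorem 5 with $\theta=1$, so that both graphs are unit-weight paths. Then

$$\tilde{\mathcal L}_p=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad\tilde{\mathcal L}_c=\frac12\begin{bmatrix}5&\sqrt3\\\sqrt3&3\end{bmatrix},$$

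and (13) reads $4\chi=5fg-p_1p_2$. Let $B=e_1$ and

$$A-A_p=\begin{bmatrix}-10&75&0\\1&0&0\\0&0&0\end{bmatrix},\qquad A-3A_p=\begin{bmatrix}0&0&0\\0&0&0\\1&0&0\end{bmatrix}.$$

Here $p_1=1+10w-75w^2$ and $p_2=1$. The gain $K=[\,5/2\ \ {-75/2}\ \ 0\,]$ gives $f=1+5w$ and $g=1-3w$. Hence $\chi=1$, and the agents agree in finite time.

No pairing of the Laplacian eigenvalues predicts this. Both restricted Laplacians have the spectrum $\{1,3\}$. In a commuting model with communication eigenvalues $(\lambda_1,\lambda_2)$, both $\chi_l$ have degree at most two. Stability would therefore require $|10-\lambda_1K_1|<2$ and $|\lambda_2K_1|<2$. These inequalities are incompatible for both $(\lambda_1,\lambda_2)=(1,3)$ and $(3,1)$.

## VI. Conclusions and Future Perspectives

We have determined how far the LP approach of [1] can be improved for single-input systems. For general families, polynomial-time reach ends asymptotically at $\pi/(2n)$, unless P = NP. For LIMASs with commuting Laplacians and rational eigenvalue pairs, every fixed reach is attainable in quasi-polynomial time, with an exponent that is optimal under ETH. Without commutation, even reach zero is NP-hard for three agents.

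The test in Theorem 3 is a complexity bound, and we make no claim about its practical speed. Its optimal dependence on $1-r$ as $r\to1$ remains open. It would also be interesting to know whether Theorem 5 persists for polynomially bounded data, and which thresholds hold for multi-input agents.
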